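# Universal Sequential Robustness Certification for Reinforcement Learning Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who can corrupt a few actions of a deployed policy will choose the most damaging corruptions. The finite-sample certificate of FoSeRL (Taheri et al., 2026) controls the resulting paired return loss only under a declared distribution of precommitted attacks. We prove a finite-sample certificate that holds for every admissible attack, including state-adaptive ones, whenever the attacked channel carries noise with a known density. The dynamics, reward and policy need only be measurable. The certificate is complete: every specification that holds with some slack is eventually accepted. The density condition is necessary. For Gaussian noise we also determine the cost of certifying all precommitted attacks. For fixed attack budget, noise level and accuracy, it is $T^{\lceil K/2\rceil}L^{nK/2}$ rollouts up to logarithmic factors. Here $T$ is the horizon, $K$ the number of attacked steps, $n$ the action dimension, and $L$ a sensitivity parameter that the verifier is not told.

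## 1 Introduction

Learned controllers are often too complex to analyze symbolically, so evidence of their robustness has to come from simulation. Taheri et al. (2026) consider an adversary who perturbs at most $K$ actions, each by at most $b$. They compare the attacked episode with an unattacked episode driven by the same randomness. Their goal is to certify that, for every such attack, the loss is at most $\alpha$ with probability at least $\rho$.

Their main result, Theorem 2, reaches a weaker conclusion: the probability also averages over an attack drawn from a declared law. A small family of effective attacks can therefore go unnoticed. Their guarantee for all attacks requires exact barrier inequalities, which their samples do not establish. Neither guarantee is stated for attackers who react to the state.

Checking a grid of attacks does not close this gap, even with Gaussian action noise. Suppose the return is $\cos(ky)$, where $y$ is the noisy action and $k$ is large. A perturbation of size $\pi/k$ then causes a loss above one in about a third of the episodes. Noise thus gives the paired criterion no a priori modulus of continuity. We show that it does allow a modulus to be *certified*, for all adaptive attacks at once, by a single binomial test.

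**Contributions.** ***(i)*** We extend the FoSeRL guarantee from a declared law to all adaptive attacks (Theorem 1). Its original conclusion is a special case, under its original assumptions and with one successor sample per step. ***(ii)*** We show that sound and complete universal certification is possible exactly when the channel noise has a density (Theorem 2). ***(iii)*** We prove upper and lower bounds on its cost that match up to logarithms (Theorem 3). For even $K$, the optimal cost is about the square root of the number of attacks on the grid.

**Related work.** Policy smoothing (Kumar et al., 2022; Wu et al., 2022) gives worst-case guarantees from samples under Gaussian noise. Its adaptation to paired loss by Taheri et al. requires the nominal return to concentrate in a window of width $\alpha$, so it can fail even when attacks have no effect. Tight smoothing certificates (Ettedgui et al., 2022; Li et al., 2022) concern a fixed event under shifted noise. The paired event changes with the shift, as the example above shows. Data-driven barrier methods typically pass from samples to a continuum through Lipschitz constants (Salamati et al., 2024). Our soundness proofs use none.

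Several of our tools are known. The Gaussian case of Lemma 1 is the adaptive Neyman–Pearson bound of Kumar et al. (2022). The overlap argument in Lemma 2 is in the spirit of self-correction (Blum et al., 1993) and center smoothing (Kumar and Goldstein, 2021), although we certify the original return and not a smoothed substitute. Our score is an information-relaxation bound (Andersen and Broadie, 2004; Rogers, 2007; Brown et al., 2010), and our sampled recursions follow Kearns et al. (2002). Theorem 3 uses baby-step giant-step splitting (Shanks, 1971), a hidden-shift argument (Simon, 1997), and a construction from approximate string matching (Cole et al., 2004; Charalampopoulos et al., 2018).

## 2 Problem Formulation

Proofs are deferred to Appendix A. We adopt the model of Taheri et al., with horizon $T$, discount $\gamma\in(0,1]$ and a closed convex action set $\mathcal A\subseteq\mathbb R^n$.

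**Assumption 1 (Closed loop).** The policy $\pi(x,w)$, transition map $F(x,u,w)$ and reward $r(x,u)$ are measurable, and $r$ is bounded. The inputs $w(0),\dots,w(T-1)$ are i.i.d. and independent of $x(0)$.

Write $\omega=(x(0),w(0),\dots,w(T-1))$. Under a perturbation sequence $\Delta\in(\mathbb R^n)^T$, the action executed at time $t$ is the projection of $\pi(x(t),w(t))+\Delta_t$ onto $\mathcal A$. The *paired degradation* $D(\Delta)$ is the unperturbed discounted return minus the perturbed one, both computed with the same $\omega$.

**Definition 1 (Attacks).** Fix $1\le K\le T$, $b>0$ and $p\in\{1,2,\infty\}$. A *plan* is a sequence $\Delta$ with at most $K$ nonzero blocks, each satisfying $\|\Delta_t\|_p\le b$. An *adaptive attack* chooses $\Delta_t$ as a measurable function of $x(0),w(0),\dots,w(t-1)$ and an independent seed, and always produces a plan.

An adaptive attacker thus knows the current states of both branches. Let $\bar b\le\sqrt n\,b$ be the largest Euclidean norm of an admissible block, and put
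$$
p_{\rm pre}(\alpha)=\sup_{\text{plans }\Delta}\mathbb P(D(\Delta)>\alpha),\qquad
p_{\rm ad}(\alpha)=\sup_{\text{adaptive }\Delta}\mathbb P(D(\Delta)>\alpha).
$$
Let $p_{\rm op}(\alpha)$ be the failure probability when the plan is drawn from a declared law, independently of $\omega$. Then $p_{\rm op}\le p_{\rm pre}\le p_{\rm ad}$. Theorem 2 of Taheri et al. says that, with confidence $1-\beta$, acceptance implies $p_{\rm op}(\alpha)\le1-\rho$. Their Problem 1 asks for the supremum $b^*_{\rm cert}(K)$ of the budgets with $p_{\rm pre}(\alpha)\le1-\rho$.

**Assumption 2 (Channel noise).** Each input splits into independent parts $w(t)=(w^\circ(t),\zeta_t)$, where $\zeta_t$ has a known law $\nu$ on $\mathbb R^n$. Let $\omega^\circ$ collect $x(0)$ and all $w^\circ(t)$. For some measurable $R$, the return under every sequence $\Delta$ equals $R(\omega^\circ,\zeta+\Delta)$.

Every system satisfies this assumption with $\nu$ a point mass at zero. It holds with nondegenerate $\nu$ when $\mathcal A=\mathbb R^n$ and $\pi=\pi_0(x,w^\circ)+\zeta$, with any later actuator saturation included in $F$ and $r$. The smoothing baseline requires the Gaussian case. Suppressing $\omega^\circ$, we have
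$$D(\Delta)=R(\zeta)-R(\zeta+\Delta).$$

As in FoSeRL, the simulator can reuse randomness and answer one-step queries. We also let the verifier set $\zeta$, so that one *rollout* returns $R(\omega^\circ,y)$ for a sampled $\omega^\circ$ and a chosen $y$.

**Problem 1 (Universal certification).** Fix $\alpha\ge0$ and $\rho,\beta\in(0,1)$. A verifier is *sound for $p_{\rm ad}$* if it accepts with probability at most $\beta$ on every system with $p_{\rm ad}(\alpha)>1-\rho$. Soundness for $p_{\rm pre}$ is defined in the same way. Find a sound verifier that accepts whenever the specification holds with slack, and determine its cost.

## 3 Methodology

We first bound the probability with which an attacker can reach a set that is rare under a fixed reference law. Let $Y\sim N(0,\sigma^2I_{nT})$ be independent of $\omega^\circ$. If $\nu=N(0,\sigma^2I_n)$ we use that $\sigma$, and otherwise we take $\sigma=1$.

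**Lemma 1 (Transfer of rare events).** *Suppose $\nu$ has a density. There is an explicit nondecreasing function $\Gamma$, depending only on $\nu,T,K,\bar b$, such that $\Gamma(v)\to0$ as $v\to0$ and*
$$
\mathbb P\big((\omega^\circ,\zeta+\Delta)\in E\big)\le\Gamma\big(\mathbb P((\omega^\circ,Y)\in E)\big)
$$
*for every measurable $E$ and every adaptive attack. For $\nu=N(0,\sigma^2I_n)$ one may take $\Gamma(v)=\Phi(\Phi^{-1}(v)+a)$, where $a=\bar b\sqrt K/\sigma$ and $\Phi$ is the standard normal distribution function.*

We set $\Gamma(v)=1$ for $v\ge1$. The lemma will be applied to the set of inputs at which the return is unstable.

**Definition 2 (Roughness).** For a Markov kernel $J$ on $\mathbb R^{nT}$ and $\tau>0$, draw $Y'\sim J(Y)$ and set
$$m(J,\tau)=\mathbb P\big(|R(\omega^\circ,Y')-R(\omega^\circ,Y)|>\tau\big).$$
Let $J_\eta(y)$ be the law of $(y+\eta\xi)/\sqrt{1+\eta^2/\sigma^2}$, where $\xi$ is standard Gaussian.

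One sample of this event costs two rollouts and involves no search over attacks.

**Lemma 2 (Certified continuity).** *Suppose $\nu$ has a density.*

*(i) Let $\Delta,\Delta'$ be adaptive attacks with a common seed. If $J(\zeta+\Delta)$ and $J(\zeta+\Delta')$ are always within total variation distance $1/2$, then*
$$
\mathbb P\big(|D(\Delta)-D(\Delta')|>2\tau\big)\le2\Gamma\big(4m(J,\tau)\big).
$$
*The hypothesis holds for $J=J_\eta$ whenever $\|\Delta-\Delta'\|_2\le\eta$.*

*(ii) For every bounded measurable $R$ and every $\tau>0$, $m(J_\eta,\tau)\to0$ as $\eta\to0$.*

Part (i) bounds the effect of rounding an arbitrary attack by a quantity that can be estimated. Part (ii) shows that this bound tends to zero, even for discontinuous systems.

## 4 Data-Driven Universal Certification

It remains to control the rounded attacks. The following definition treats declared laws and grids together.

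**Definition 3 (Menus).** A *menu* $\mathcal N$ is a finite list of plans. Let $\mathcal U$ be a law on menus of a fixed length. An adaptive attack $\Delta$ is *$\eta$-covered* if its seed determines a menu $\mathcal N\sim\mathcal U$, and some adaptive attack $\Delta'$ with the same seed always satisfies $\Delta'\in\mathcal N$ and $\|\Delta-\Delta'\|_2\le\eta$.

An attack drawn from a declared law is $0$-covered by random menus of length one. For the universal problem, put
$$h=\eta/\sqrt{nK},\qquad G=\{u\in h\mathbb Z^n:\|u\|_p\le b\}.$$
The *grid menu* $\mathcal N_\eta$ lists all plans with blocks in $G$. Rounding each coordinate toward zero shows that it $\eta$-covers every adaptive attack.

### 4.1 Certificate Synthesis

Let $s=(x^0,x^a,z,k)$ consist of the nominal state, the attacked state, their accumulated discounted reward gap, and the number of perturbations used. This is the augmented state of FoSeRL with a counter added. Write $f(s,u,w,t)$ for its successor under perturbation $u$. At time $T$, the coordinate $z$ equals the paired degradation.

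A *candidate barrier* is any measurable function $B(s,t)$ with values in $[0,B_{\max}]$, such as a FoSeRL network. Soundness will hold for every candidate. For completeness we use the following one. Draw and freeze independent inputs $\tilde w_{tj}$, set $B(s,T)=\mathbf 1\{z>\alpha-2\tau\}$, and define
$$
B(s,t)=\max_{u}\frac1{M_s}\sum_{j=1}^{M_s}B\big(f(s,u,\tilde w_{tj},t),t+1\big).\tag{1}
$$
The maximum is over $G$ if $k<K$ and over $\{0\}$ otherwise. Each evaluation takes finitely many simulator queries.

### 4.2 Certificate Verification

Fix $B,\mathcal U,\eta,\tau$ and integers $N,M\ge1$ before drawing verification data.

**Definition 4 (Score).** Independently draw $\mathcal N\sim\mathcal U$, an episode $\omega$, and fresh inputs $w_{tj}$. Let $s^\Delta_t$ be the trajectory of plan $\Delta$ under $\omega$. The score is
$$
S=\max_{\Delta\in\mathcal N}\Big\{\mathbf 1\{D(\Delta)>\alpha-2\tau\}+\sum_{t=0}^{T-1}\Big(\frac1M\sum_{j=1}^MB\big(f(s_t^\Delta,\Delta_t,w_{tj},t),t+1\big)-B(s^\Delta_{t+1},t+1)\Big)\Big\}.\tag{2}
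$$

**Lemma 3 (Score bounds).** *(i) Every $0$-covered attack satisfies $\mathbb P(D(\Delta)>\alpha-2\tau)\le\mathbb ES$.*

*(ii) Suppose that, almost surely along the trajectory of each plan in the menu, $B(s_T,T)\ge\mathbf 1\{z_T>\alpha-2\tau\}$ and $\mathbb E_wB(f(s_t,\Delta_t,w,t),t+1)\le B(s_t,t)$ for all $t$. Then*
$$\mathbb ES\le\mathbb EB(s_0,0)+B_{\max}\sqrt{T\ln|\mathcal N|/(2M)}.$$

**Acceptance.** Let $\bar S$ be the average of $N$ independent scores. Let $\hat m$ be the frequency of the event defining $m(J_\eta,\tau)$ in $N$ independent trials. With $r_N=\sqrt{\ln(2/\beta)/(2N)}$, put
$$
\bar p=\bar S+(1+2TB_{\max})r_N,\qquad \bar m=\hat m+r_N,\qquad
\rho_{\rm cert}=1-\bar p-2\Gamma(4\bar m).\tag{3}
$$
When $\eta=0$, take $\tau=0$ and omit the last term. Accept if $\rho_{\rm cert}\ge\rho$.

**Theorem 1 (Universal certificate).** *Let Assumption 1 hold. If $\eta>0$, let $\tau>0$ and let Assumption 2 hold with a law $\nu$ that has a density. For every candidate barrier and all $N,M\ge1$,*
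$$
\mathbb P_{\rm data}\Big[\ \mathbb P\big(D(\Delta)\le\alpha\big)\ge\rho_{\rm cert}\ \text{ for every $\eta$-covered attack }\Delta\ \Big]\ge1-\beta.
$$
*In particular, for the grid menu, with confidence $1-\beta$ acceptance implies $p_{\rm ad}(\alpha)\le1-\rho$.*

Menus of length one with $\eta=0$ give the conclusion of the FoSeRL theorem under Assumption 1 alone. In that case $\mathbb ES=p_{\rm op}(\alpha)$ exactly, even for $M=1$. A direct binomial test also handles that case, so the substantive gain is the quantifier over all attacks.

For small budgets the grid can be dispensed with.

**Corollary 1 (Certificate without enumeration).** *Let $\nu=N(0,\sigma^2I_n)$, $\eta=\bar b\sqrt K$ and $\tau=\alpha/2>0$. From $2N$ rollouts, $p_{\rm ad}(\alpha)\le2\Gamma(4\bar m)$ with confidence $1-\beta$.*

*Define $v$ by $2\Gamma(4v)=1-\rho$, and let $N\ge8v^{-2}\ln(2/\beta)$. If each $R(\omega^\circ,\cdot)$ is $\Lambda$-Lipschitz in the Euclidean norm and $\alpha\ge2\Lambda\bar b\sqrt{2K\ln(4/v)}$, then this bound is at most $1-\rho$ with probability at least $1-\beta$.*

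The required $N$ depends only on $a,\rho,\beta$. The verifier does not use $\Lambda$, and the nominal return need not concentrate.

**Theorem 2 (Completeness and necessity).** *Let Assumptions 1 and 2 hold.*

*(i) Suppose $\nu$ has a density, and fix $\tau>0$. There is a verifier that is sound for $p_{\rm ad}$ and, whenever $p_{\rm ad}(\alpha-2\tau)<1-\rho$, almost surely accepts after finitely many queries. The same holds with $p_{\rm pre}$ in both places.*

*(ii) Suppose $\nu$ gives mass $\theta>0$ to a Lebesgue-null set. Let $\gamma=1$, $0\le\alpha<1$ and $\rho>(1-\theta)^K$. There is a system with identically zero reward that every verifier sound for $p_{\rm pre}$ accepts with probability at most $\beta$.*

Part (i) yields the robustness frontier up to the slack. Run the verifier for $p_{\rm pre}$ at all rational $b$, with error levels summing to $\beta$. With probability at least $1-\beta$, the supremum of the accepted budgets lies between $\sup\{b:p_{\rm pre}(\alpha-2\tau)<1-\rho\}$ and $b^*_{\rm cert}(K)$. Part (ii), with $\theta=1$, shows that Assumption 1 alone cannot support such a result.

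## 5 Query Complexity

Let $\nu=N(0,\sigma^2I_n)$. A system has *sensitivity $L\ge2$* if $\mathbb E|D(\Delta)|\le L\|\Delta\|_2$ for every deterministic $\Delta$ with one nonzero block, of any size. This condition allows discontinuous returns.

A grid of mesh proportional to $1/L$ contains on the order of $T^KL^{nK}$ plans. Far fewer rollouts suffice to certify them all. Constants below may depend on $K,n,b,\sigma,\tau,\varepsilon$, but not on the state space.

**Theorem 3 (Square-root law).** *Fix $\tau>0$ and $\varepsilon\in(0,1)$.*

*(i) There is a verifier that is sound for $p_{\rm pre}$ on all systems and is not given $L$, with the following property. If the system has sensitivity $L$ and $p_{\rm pre}(\alpha-2\tau)\le1-\rho-\varepsilon$, then with probability at least $1-\beta$ it accepts within*
$$O\big(T^{\lceil K/2\rceil}L^{nK/2}\log(TL/\beta)\big)\quad\text{rollouts}.$$

*(ii) For fixed $T$, the same holds for $p_{\rm ad}$ with $O_T\big(L^{nK/2}\log^{T+1}(L/\beta)\big)$ rollouts.*

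*(iii) Let $\gamma=1$, $2\tau\le\alpha<1$, $\rho\ge3/4$, $\varepsilon\le(1-\rho)/10$, $\beta\le1/4$ and $T>K$, and let $L$ exceed a constant. Consider a verifier for systems with sensitivity $L$ and rewards in $[0,1]$. Suppose it is sound for $p_{\rm pre}$, and accepts within $Q$ rollouts or one-step queries with probability at least $1-\beta$ whenever $p_{\rm ad}(\alpha-2\tau)\le1-\rho-\varepsilon$. Then*
$$Q\,(1+\log_2Q)^K=\Omega\big(T^{\lceil K/2\rceil}L^{nK/2}\big).$$
*For even $K$ the logarithmic factor can be omitted.*

Both exponents in (i) are therefore optimal, as is the exponent of $L$ in (ii). The lower bound applies even to verifiers that know $L$. In the worst case, a trusted sensitivity bound saves only logarithmic factors.

## 6 Discussion

**What the noise provides.** In policy smoothing, noise determines the certified radius. Here it is used only to justify rounding. The noise level therefore affects the cost of verification, but Theorem 2 reaches the true frontier at every positive level, up to the slack.

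**Scope.** The noise must enter the attacked channel, and the attacker must choose $\Delta_t$ before seeing $\zeta_t$. Deterministic policies with only reset randomness are covered by Theorem 1 only at $\eta=0$. Theorem 2(ii) shows that a universal guarantee for them needs other structural information.

**Limitations.** The results are theoretical, and we report no experiments. Complete certification is exponential in $nK$, necessarily so by Theorem 3(iii), and our constants grow quickly with $\bar b\sqrt K/\sigma$. We do not determine the optimal dependence on $T$ for adaptive attacks.

## A Proofs

### A.1 Proof of Lemma 1

Let $\varphi$ be the density of $\nu$, and let $v=\mathbb P((\omega^\circ,Y)\in E)$. Condition on the seed and on $\omega^\circ$, and put $y_t=\zeta_t+\Delta_t$. The earlier noises can be recovered recursively from $y_{<t}$, so $\Delta_t$ is a function $\tilde\Delta_t(y_{<t})$. Hence $y$ has conditional density $\prod_t\varphi(y_t-\tilde\Delta_t(y_{<t}))$.

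For $c\ge1$, let $E_c$ be the event that $\varphi(\zeta_t)\le c$ and $\|\zeta_t\|_2\le c$ for all $t$. Restricted to $E_c$, the density of $y$ is at most $c^T$ and is supported where every $\|y_t\|_2\le c+\bar b$. It is therefore at most $C_c$ times the density of $Y$, where
$$C_c=\big(c\,(2\pi\sigma^2)^{n/2}e^{(c+\bar b)^2/(2\sigma^2)}\big)^T.$$
Averaging over the conditioning proves the inequality for
$$\Gamma(v)=\min\Big\{1,\ \inf_{c\ge1}\big(1-\mathbb P(E_c)+C_cv\big)\Big\}.$$
Since $\mathbb P(E_c)\to1$ as $c\to\infty$, this function tends to zero with $v$.

In the Gaussian case, let $\mu_t=\tilde\Delta_t(Y_{<t})/\sigma$, so that $\sum_t\|\mu_t\|_2^2\le a^2$. With an independent standard normal $Z$, put
$$W=\sum_t\langle\mu_t,Y_t/\sigma\rangle+\Big(a^2-\sum_t\|\mu_t\|_2^2\Big)^{1/2}Z.$$
Integrating out $Z,Y_{T-1},\dots,Y_0$ in turn gives $\mathbb Ee^{\lambda W-\lambda^2a^2/2}=1$ for all real $\lambda$. Thus $W\sim N(0,a^2)$.

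Integrating only $Z$ out of $e^{W-a^2/2}$ gives the likelihood ratio of $y$ to $Y$. The probability to be bounded is consequently $\mathbb E[e^{W-a^2/2}\mathbf 1_E(\omega^\circ,Y)]$. Among events of probability $v$, this expectation is largest for $\{W\ge a\Phi^{-1}(1-v)\}$, where it equals $\Phi(\Phi^{-1}(v)+a)$. ∎

### A.2 Proof of Lemma 2

(i) Let $A_y=\{y':|R(\omega^\circ,y')-R(\omega^\circ,y)|>\tau\}$. Call $(\omega^\circ,y)$ *rough* if $J(y)(A_y)\ge1/4$. By Markov's inequality, $(\omega^\circ,Y)$ is rough with probability at most $4m(J,\tau)$.

Put $y_1=\zeta+\Delta$ and $y_2=\zeta+\Delta'$. By Lemma 1, neither is rough, except with probability at most $2\Gamma(4m(J,\tau))$. When neither is rough,
$$J(y_1)(A_{y_1}\cup A_{y_2})<\tfrac14+\big(\tfrac14+\tfrac12\big)=1.$$
Some $y'$ lies outside both sets, so $|D(\Delta)-D(\Delta')|=|R(y_1)-R(y_2)|\le2\tau$.

If $\|y_1-y_2\|_2\le\eta$, the total variation distance between $J_\eta(y_1)$ and $J_\eta(y_2)$ is at most $2\Phi(1/2)-1<1/2$.

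(ii) Under $J_\eta$, the variable $Y'$ has the law of $Y$ and tends to $Y$ as $\eta\to0$. Fix $\omega^\circ$ and $\delta>0$, and choose a bounded continuous $\psi$ with $\mathbb E|R(Y)-\psi(Y)|\le\delta$. Then
$$\mathbb E|R(Y')-R(Y)|\le2\delta+\mathbb E|\psi(Y')-\psi(Y)|\longrightarrow2\delta.$$
Since $\delta$ is arbitrary, the left side tends to zero. Dominated convergence over $\omega^\circ$ and Markov's inequality finish the proof. ∎

### A.3 Proof of Lemma 3

(i) Generate the menu from the attacker's seed, and evaluate the expression in (2) at the plan the attacker realizes. The result is at most $S$. The pair $(s_t,\Delta_t)$ is independent of $w(t)$ and of each $w_{tj}$, and these inputs have the same law. Every term of the sum over $t$ therefore has mean zero.

(ii) Replace each successor average in (2) by its expectation over the $w_{tj}$. By the two hypotheses and telescoping, the resulting expression is at most $B(s_0,0)$.

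Given $\mathcal N$ and $\omega$, the replacement error $X_\Delta$ is a sum of $TM$ independent centered variables, each with range at most $B_{\max}/M$. Hoeffding's lemma and Jensen's inequality give, for every $\lambda>0$,
$$\mathbb E\max_\Delta X_\Delta\le\frac{\ln|\mathcal N|}{\lambda}+\frac{\lambda TB_{\max}^2}{8M}.$$
Optimize over $\lambda$. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Scores lie in $[-TB_{\max},1+TB_{\max}]$. By Hoeffding's inequality, each of the bounds $\mathbb ES\le\bar p$ and $m(J_\eta,\tau)\le\bar m$ fails with probability at most $\beta/2$. Neither event refers to a particular attack.

Suppose both bounds hold. Let $\Delta$ be $\eta$-covered, with $\Delta'$ as in Definition 3. Lemmas 3(i) and 2(i) give
$$
\mathbb P(D(\Delta)>\alpha)\le\mathbb P(D(\Delta')>\alpha-2\tau)+\mathbb P(|D(\Delta)-D(\Delta')|>2\tau)\le\bar p+2\Gamma(4\bar m).
$$
If $\eta=0$, then $\Delta=\Delta'$ and only Lemma 3(i) is used. ∎

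*Corollary 1.* Every plan lies within Euclidean distance $\eta$ of zero, and $D(0)=0$. Lemma 2(i) with $\Delta'=0$ and Hoeffding's inequality give the first claim.

For the second we use the Maurey–Pisier rotation argument (Pisier, 1986). Put $Y_u=Y\cos u+\sigma\xi\sin u$ and $u_0=\arctan(\eta/\sigma)$. Then $Y'=Y_{u_0}$ and $\sigma u_0\le\eta$. The derivative $\dot Y_u$ has the law of $Y$ and is independent of $Y_u$. By Rademacher's theorem and Jensen's inequality,
$$\mathbb Ee^{\lambda(R(Y')-R(Y))}\le\frac1{u_0}\int_0^{u_0}\mathbb Ee^{\lambda u_0\langle\nabla R(Y_u),\dot Y_u\rangle}\,du\le e^{\lambda^2\eta^2\Lambda^2/2}.$$
Hence $m(J_\eta,\tau)\le2e^{-\tau^2/(2\eta^2\Lambda^2)}\le v/2$. Also $r_N\le v/4$. With probability at least $1-\beta/2$, we obtain $\bar m\le m(J_\eta,\tau)+2r_N\le v$. ∎

### A.5 Proof of Theorem 2

(i) Fix $\eta$, and define $V$ by recursion (1) with expectations in place of averages. It satisfies the hypotheses of Lemma 3(ii). Since $G$ is finite, choosing the first maximizer at each step defines an adaptive attack. That attack exceeds $\alpha-2\tau$ with probability $\mathbb EV(s_0,0)$. The score $S_V$ of $V$ therefore satisfies
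$$\mathbb ES_V\le p_{\rm ad}(\alpha-2\tau)+\sqrt{T\ln|\mathcal N_\eta|/(2M)}.\tag{4}$$

For the candidate (1), let $e_t=\sup_s\mathbb E|B(s,t)-V(s,t)|$. The function $B(\cdot,t+1)$ is independent of the $\tilde w_{tj}$. Bounding the maximum of the errors by their sum gives $e_t\le|G|(e_{t+1}+M_s^{-1/2})$, and $e_T=0$. Thus $e_t\le T|G|^TM_s^{-1/2}$. The states appearing in (2) are independent of the synthesis data, so
$$\mathbb E|S_B-S_V|\le2T^2|\mathcal N_\eta||G|^TM_s^{-1/2}.\tag{5}$$

At stage $j=1,2,\dots$, apply Theorem 1 with fresh data, the grid menu for $\eta=2^{-j}$, and error level $\beta_j=\beta/(j(j+1))$. Choose $M,M_s,N$ so that the last term of (4), the right side of (5), and $(1+2T)r_N$ are each at most $1/j$. Stop at the first acceptance. This verifier is sound because $\sum_j\beta_j=\beta$.

By (4), (5) and Hoeffding's inequality, the positive part of $\bar p-p_{\rm ad}(\alpha-2\tau)$ tends to zero in probability. By Lemmas 1 and 2(ii), so does $\Gamma(4\bar m)$. If $p_{\rm ad}(\alpha-2\tau)<1-\rho$, stage $j$ accepts with probability tending to one. Hence some stage accepts almost surely.

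For $p_{\rm pre}$, replace $\bar p$ by the largest empirical frequency of $D(\Delta)>\alpha-2\tau$ over $\mathcal N_\eta$, plus $\sqrt{\ln(2|\mathcal N_\eta|/\beta_j)/(2N)}$. Choose $N$ so that this radius is at most $1/j$. Rounding a deterministic plan gives a deterministic plan, so the same argument applies with a union bound over the menu.

(ii) Take a single state, $\mathcal A=\mathbb R^n$ and $\pi=\zeta$. Let $Z$ be a null Borel set with $\nu(Z)=\theta$, and let $u^*$ be uniform on $\{\|u\|_p\le b\}$. Compare the zero reward with
$$r_{u^*}(u)=-\mathbf 1\{u\in Z+u^*\}.$$
Every fixed $u$ belongs to $Z+u^*$ with probability zero. By Fubini's theorem, $\nu(Z+u^*)=0$ for almost every $u^*$, and then the nominal return vanishes almost surely. Playing $u^*$ at $K$ fixed times gives $D\ge1$ with probability $1-(1-\theta)^K>1-\rho$. A sound verifier accepts this system with probability at most $\beta$.

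On the zero reward, a run of the verifier evaluates $r$ at countably many actions, chosen independently of $u^*$. Almost surely none lies in $Z+u^*$, and the run on $r_{u^*}$ is then identical. The zero reward is therefore also accepted with probability at most $\beta$. ∎

### A.6 Proof of Theorem 3(i) and (ii)

**Finding the resolution.** Let $J_{\eta,t}$ add $N(0,\eta^2I_n)$ noise to block $t$ only, and put $m_t=m(J_{\eta,t},\tau/K)$. Define $v$ by $2K\Gamma(4v)=\varepsilon/2$ for (i), and by $2T\Gamma(4v)=\varepsilon/2$ for (ii).

For $\eta=2^{-j}$, $j=1,2,\dots$, estimate each $m_t$ to within $v/4$, with error probability $\beta/(2Tj(j+1))$. Stop when all estimates are at most $v/2$. With probability at least $1-\beta/2$, every estimate is accurate, and we work on this event. On stopping, $m_t\le v$ for all $t$.

If the system has sensitivity $L$, Markov's inequality gives $m_t\le KL\eta\sqrt n/\tau$. The search then stops with $1/\eta=O(L)$, after $O(T\log L\cdot\log(TL/\beta))$ rollouts. This is within both claimed bounds.

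Now round an attack $\Delta$ to the grid one time index after another, ending with $\Delta'$. All intermediate sequences are adaptive attacks. By Lemma 2(i) for $J_{\eta,t}$, step $t$ changes $D$ by more than $2\tau/K$ with probability at most $2\Gamma(4v)$. In any episode at most $K$ steps change $D$ at all, and for a deterministic plan those steps are fixed. In both cases,
$$\mathbb P(D(\Delta)>\alpha)\le\mathbb P(D(\Delta')>\alpha-2\tau)+\varepsilon/2.\tag{6}$$

Let $p_G$ be the supremum of the probability on the right, over grid plans in (i) and over adaptive grid attacks in (ii). Below we estimate $p_G$ to within $\varepsilon/4$ from fresh data, with error probability $\beta/2$. We accept if the estimate is at most $1-\rho-3\varepsilon/4$. Inequality (6) gives soundness. The slack hypothesis gives $p_G\le1-\rho-\varepsilon$, and hence acceptance.

**Splitting the grid.** Let $\ell=\lceil b/h\rceil=O(L)$ and $g=\lceil\sqrt\ell\rceil$. Put
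$$G'=h\{-g,\dots,g\}^n\ \cup\ gh\{-g,\dots,g\}^n,$$
so that $|G'|=O(L^{n/2})$. For $u\in G$, round its coordinates toward zero to multiples of $gh$ to obtain $u^c$, and put $u^f=u-u^c$. Both parts lie in $G'$ and have Euclidean norm at most $\|u\|_2$. Moreover $\|u^f\|_2\le\sqrt n\,gh$.

**Precommitted attacks.** Let $\mathcal H$ consist of the sequences with at most $\lfloor K/2\rfloor$ nonzero blocks from $G$ and, if $K$ is odd, at most one further block from $G'$. This set is symmetric, and
$$|\mathcal H|\le(1+T|G|)^{\lfloor K/2\rfloor}(1+T|G'|)^{K\bmod2}=O\big(T^{\lceil K/2\rceil}L^{nK/2}\big).$$
Every grid plan is a sum $U+U'$ with $U,U'\in\mathcal H$ and $\|U\|_2\le a\sigma$. To see this, assign up to $\lfloor K/2\rfloor$ blocks to each summand, and split the remaining block, if there is one, as $u^c+u^f$.

Draw $(\omega^\circ,Y)$ and evaluate $R(Y+U)$ for all $U\in\mathcal H$. These $|\mathcal H|$ rollouts determine, for every grid plan $U+U'$, the variable
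$$
X=\exp\Big(\frac{\langle U,Y\rangle}{\sigma^2}-\frac{\|U\|_2^2}{2\sigma^2}\Big)\,\mathbf 1\{R(Y-U)-R(Y+U')>\alpha-2\tau\}.
$$
The weight changes the law of $Y$ to that of $\zeta+U$. Therefore
$$\mathbb EX=\mathbb P(D(U+U')>\alpha-2\tau),\qquad \mathbb EX^2\le e^{a^2}.$$
By Chebyshev's inequality, an average of $\lceil64e^{a^2}/\varepsilon^2\rceil$ copies is within $\varepsilon/4$ of the mean with probability at least $3/4$. Medians of $O(\log(|\mathcal N_\eta|/\beta))$ such averages are accurate for all plans at once, with probability at least $1-\beta/2$. Their maximum estimates $p_G$. Since $\log|\mathcal N_\eta|=O(\log(TL))$, this proves (i).

**Adaptive attacks.** Before forming $G$, decrease $h$ if necessary to a constant small enough that $T\sqrt n\,gh/\sigma\le\varepsilon/8$. This is possible because $gh\to0$ as $h\to0$, and it preserves (6) and $\ell=O_T(L)$.

The number $p_G$ is the value of a finite-action control problem. Its state records $x(0)$, the past $w^\circ$, and the past channel inputs of both branches. Action $u$ appends the pair $(\zeta_t,\zeta_t+u)$. Modify the problem so that it appends $(\zeta_t-u^f,\zeta_t+u^c)$ instead. This shifts $\zeta_t$ by $-u^f$, changing the transition law by at most $\|u^f\|_2/\sigma$ in total variation. Backward induction shows that the value changes by at most $\varepsilon/8$.

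Draw $M$ copies of $x(0)$ and of each $w(t)$. Solve the modified problem by backward induction, using the same $M$ copies of $w(t)$ at all nodes of depth $t$. There are at most $(T+1)(M|G|)^{T+1}$ averages, and each node is independent of the samples averaged at it.

Take $M=O_T(\log(2|G|/\beta))$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$, every such average of the exact value function is within $\varepsilon/(8(T+1))$ of its mean. Averages and maxima do not increase uniform errors, so the computed value is within $\varepsilon/8$ of the modified value.

Each required evaluation of $R$ is specified by a path of sample indices and a sequence with at most $K$ nonzero blocks from $G'$. There are at most $M^{T+1}(1+T|G'|)^K$ of these, which proves (ii). ∎

### A.7 Proof of Theorem 3(iii)

Odd $K$ requires a combinatorial fact, adapted from the modified-string families of Cole et al. (2004) and Charalampopoulos et al. (2018).

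**Lemma 4 (Sparse differences).** *Let $A$ be a set of at most $Q$ words of equal length over the alphabet $\mathbb Z^n$. There is a set $\mathcal E$ of at most $Q(1+\log_2Q)^K$ words, each with at most $K$ nonzero letters, with the following property. If $c,c'\in A$ differ in $K$ positions, then $c-c'=e'-e$ for some $e,e'\in\mathcal E$ that vanish outside those positions.*

*Proof.* Define sets $A_P$ indexed by prefixes, starting from $A_\varnothing=A$. If $A_P$ is nonempty and $P$ has length $t$, let $u_P$ be a most frequent value of $c_t$ among $c\in A_P$. Set $A_{Pu_P}=A_P$. For $u\ne u_P$, set $A_{Pu}=\{c\in A_P:c_t=u\}$, which has at most half the size of $A_P$. Let $\mathcal E$ consist of the differences $P-c$ with at most $K$ nonzero letters, where $P$ has full length and $c\in A_P$.

Fix $c$. A word $P$ with $c\in A_P$ is built by either copying $c_t$ or substituting the letter $u_P\ne c_t$. Declining an available substitution at least halves the current set, which still contains $c$. From any prefix, the next substitution therefore has at most $\log_2Q$ possible positions. So $c$ contributes at most $\sum_{j\le K}(\log_2Q)^j\le(1+\log_2Q)^K$ differences.

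Given $c,c'$, build $P$ by copying where they agree and taking $u_P$ elsewhere. Both words remain in $A_P$. Take $e=P-c$ and $e'=P-c'$. ∎

**The systems.** Put
$$\delta=2\sqrt n/L,\qquad \ell=\lfloor b/(n\delta)\rfloor,\qquad \vartheta=16(1-\rho)/5\le4/5.$$
For large $L$ we have $\delta\le\sigma$ and $\ell=\Theta(L)$. Let $\mathcal A=\mathbb R^n$ and $\pi=\zeta$. Each $w^\circ(t)$ equals $0$ with probability $1-\vartheta$ and is otherwise uniform on $\{1,\dots,q\}$. We will let $q\to\infty$ with everything else fixed.

The state records the time, the executed actions and the latest $w^\circ$. The only reward is paid at time $T-1$ and equals a table entry $\chi(j,c)\in\{0,1\}$. Here $j=w^\circ(T-2)$ and $\chi(0,\cdot)=0$. The *cell* $c$ is obtained by dividing the first $T-1$ actions by $\delta$ and rounding each coordinate down. The verifier may know everything except $\chi$. Each rollout or single-branch step reveals at most one entry, and paired queries change the count by at most a factor of two.

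Every such system has sensitivity $L$. Indeed, by unimodality the scalar Gaussian density sums to at most $1/\delta+1/\sigma\le2/\delta$ over any translate of $\delta\mathbb Z$. A shift $u$ in one block therefore changes the cell with probability at most $2\|u\|_1/\delta\le L\|u\|_2$, and $|D|\le1$.

**Robust tables.** Under the *null law*, the entries with $j\ge1$ are independent fair bits. For distinct cells $c,c'$, the fraction of indices $j$ with $(\chi(j,c),\chi(j,c'))=(1,0)$ tends to $1/4$.

For every adaptive attack, the nominal and attacked cells are jointly independent of $w^\circ(T-2)$. Since perturbations are bounded, one finite set contains both cells with probability as close to one as desired, uniformly over attacks. Hence, with probability $1-o(1)$ over the table,
$$p_{\rm ad}(\alpha-2\tau)\le\vartheta/4+(1-\rho)/10\le1-\rho-\varepsilon.$$

**Vulnerable tables.** Let $\mathcal D$ consist of the words of length $T-1$ with exactly $K$ nonzero letters, each in $\{1,\dots,\ell\}^n$. Then $|\mathcal D|=\binom{T-1}K\ell^{nK}$. For $d\in\mathcal D$, the sequence $\delta d$, padded with a zero block, is a plan.

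The *$d$-planted law* is defined independently for each $j\ge1$ and each line $c+\mathbb Zd$. Choose one of the two perfect matchings of consecutive cells by a fair coin. Then give each matched pair the values $(0,1)$ or $(1,0)$ by an independent fair coin. For every $c$,
$$\mathbb P\big(\chi(j,c)=1,\ \chi(j,c+d)=0\big)=\tfrac12\cdot\tfrac12+\tfrac12\cdot\tfrac14=\tfrac38.$$
By the law of large numbers over $j$, the failure probability of the plan $\delta d$ tends to $3\vartheta/8>1-\rho$.

**Indistinguishability.** Under the $d$-planted law, entries whose cells never differ by $d$ are independent fair bits. Fix all randomness other than the table. Every transcript in which no two queried cells differ by $d$ then has the same probability under the null and $d$-planted laws.

Let $C(Q)$ be the largest number of elements of $\mathcal D$ that occur as differences among $Q$ cells. Under the null law, the verifier accepts within $Q$ queries with probability at least $1-\beta-o(1)$. Under each planted law, it accepts with probability at most $\beta+o(1)$. Averaging over $d$ and letting $q\to\infty$ gives
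$$\beta\ge1-\beta-C(Q)/|\mathcal D|.$$
Consequently
$$C(Q)\ge|\mathcal D|/2=\Omega(T^K\ell^{nK}).\tag{7}$$
Since $C(Q)\le Q^2$, this proves the claim for even $K$.

**Odd cardinality.** Let $K=2k+1$. Apply Lemma 4 to a set attaining $C(Q)$, and write each of its differences $d\in\mathcal D$ as $e'-e$.

If $e$ and $e'$ have disjoint supports, one of them has at most $k$ nonzero letters and agrees on its support with $d$, up to sign. At most $2|\mathcal E|(1+T\ell^n)^k$ differences arise in this way.

Otherwise the supports share a position $t$. Let $\lambda_t$ count the words of $\mathcal E$ that are nonzero at $t$. The number of differences arising at $t$ is at most
$$\min\{\lambda_t^2,\ T^{K-1}\ell^{nK}\}\le\lambda_tT^k\ell^{nK/2}.$$
Since $\sum_t\lambda_t\le K|\mathcal E|$, the two cases together give
$$C(Q)=O\big(Q(1+\log_2Q)^K\,T^k\ell^{nK/2}\big).$$
Comparison with (7) yields $Q(1+\log_2Q)^K=\Omega(T^{k+1}L^{nK/2})$. ∎
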